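\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\D}{\mathrm D}
\newcommand{\ex}{\mathrm e}
\newcommand{\Id}{\mathbf 1}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[A short proof of semiglobal stabilization]{A short proof of semiglobal stabilization of semilinear parabolic-like systems by oblique projection feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
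A short proof is given of Rodrigues's theorem on the semiglobal exponential stabilization of nonautonomous semilinear parabolic-like systems. As in the original, the nonlinearity obeys a subcritical Lipschitz bound of polynomial type, the oblique projections are uniformly bounded, and the feedback imposes a shifted diffusion on sufficiently many modes. The proof consists of the classical short-time contraction argument and an induction over time steps. It needs no bound on ratios of eigenvalues, and it gives a transient bound arbitrarily close to one. The explicit stability criterion for a single set of actuators is also recovered, with one misprinted exponent corrected.
\end{abstract}

\maketitle

\section{Introduction}

Solutions of semilinear parabolic equations may blow up in finite time. It is natural to ask whether finitely many actuators can prevent this and drive a large initial state to zero. We consider this question for the system
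\begin{equation}\label{sys}
 \dot y+Ay+A_{\rm rc}(t)y+\NN(t,y)=u(t),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space $H$. Here $A$ models diffusion and has eigenvalues $0<\alpha_1\le\alpha_2\le\dots$, the operator $A_{\rm rc}$ models reaction and convection, and $\NN$ is a nonlinearity of arbitrary sign. The control $u$ takes values in the finite-dimensional span $U$ of the actuators, and $y_0\in V\coloneqq\D(A^{1/2})$.

Let $E$ be spanned by finitely many eigenfunctions of $A$, with $H=U\oplus E^\perp$. Let $P$ be the oblique projection onto $U$ along $E^\perp$, and $P_E$ the orthogonal projection onto $E$. For a continuous map $\FF\colon E\to E$, close the loop by
\begin{equation}\label{feed}
 u=P\bigl(Ay+A_{\rm rc}(t)y+\NN(t,y)-\FF(P_Ey)\bigr).
\end{equation}
This feedback is due to Kunisch and Rodrigues~\cite{KR} in the linear case, and to Rodrigues~\cite{R} in the semilinear case. Our purpose is to simplify the proof of the stability results in~\cite{R}.

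\subsection{The main result}
Denote by $\alpha_E$ the largest eigenvalue of $A$ in $E$, and by $\alpha_+$ the smallest one in $E^\perp$. The assumptions on the state operators are those of~\cite{R}; they are listed in Section~\ref{S:assump}.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:rc} and~\ref{A:N} hold, and let $R,\varepsilon,\lambda,C_P>0$. There exists $\alpha_*>0$ with the following property. For every pair $(U,E)$ as above with
\[
 |P|_{\LL(H)}\le C_P\qquad\text{and}\qquad\alpha_+\ge\alpha_*,
\]
and every $y_0\in V$ with $|y_0|_V\le R$, system~\eqref{sys}--\eqref{feed} with $\FF=A+\lambda\Id$ has a unique global strong solution, and
\[
 |y(t)|_V\le(1+\varepsilon)\,\ex^{-(\alpha_1+\lambda)t}|y_0|_V\qquad\text{for all }t\ge0.
\]
\end{theorem}

The semiglobal theorems~\cite[Thms.~1.3 and~2.5]{R} concern sequences of pairs along which $|P|_{\LL(H)}$ stays bounded and $\alpha_+\to+\infty$. Both are therefore contained in Theorem~\ref{T:main}. The second of them also assumes that $\alpha_E/\alpha_+$ stays bounded, which is not needed here.

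In~\cite{R} these theorems are deduced from an explicit criterion for a single pair $(U,E)$ and a more general $\FF$, namely~\cite[Thm.~4.1]{R}. We do not pass through that criterion, but we prove it too, as Theorem~\ref{T:pair}. One exponent in its printed form has to be doubled; Remark~\ref{R:exp} shows that this correction is necessary.

\subsection{Motivation and comparison to previous works}
The proof in~\cite{R} has four parts:
\begin{enumerate}
 \item an energy inequality for the nonlinear term, with all exponents tracked;
 \item a stability theory for a forced nonlinear scalar {\sc ode}, based on a nonlinear variation of constants formula;
 \item Galerkin approximations, compactness and passage to the limit, followed by a separate uniqueness estimate;
 \item an asymptotic analysis of the resulting criterion as the number of actuators grows.
\end{enumerate}
None of them enters our proof of Theorem~\ref{T:main}. We observe instead that the local existence time of the closed loop depends on the actuators only through $C_P$. During that time the solution stays close to the solution of $\dot y+Ay=0$. If $\alpha_+$ is large, the same time suffices for diffusion to halve the component in $E^\perp$, while the component in $E$ decays by design. So the local existence step can be repeated forever. For Theorem~\ref{T:pair} we keep only part~(1), because the hypothesis of that theorem is written in terms of its constants.

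The tools themselves are old. The orthogonal splitting of the closed loop is taken from~\cite{KR,R}. Local existence by contraction is in the tradition of Fujita and Kato~\cite{FK}. The principle that the low modes govern the high ones goes back to Foias and Prodi~\cite{FP}. It has been applied interval by interval in stabilization~\cite{BRS} and in data assimilation~\cite{HOT}.

We know of no other proof of the theorem of~\cite{R}. The closest later results concern different feedback operators, and still rely on part~(1). For observers, any transient bound greater than one is reached in~\cite{R2}. For nonlinearities admitting weak solutions, monotone decay in $H$ is obtained in~\cite{KRW}. For linear systems with $A_{\rm rc}(t)\in\LL(V,H)$, it is noted in~\cite[Rem.~2.9]{R3} that the bound on $\alpha_E/\alpha_+$ can be dropped.

\subsection{Contents and notation}
Sections~\ref{S:prelim} and~\ref{S:assump} fix the setting. Theorem~\ref{T:main} is proved in Section~\ref{S:stab}. Section~\ref{S:pair} and the Appendix treat the criterion for a single pair.

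For a bounded open interval $I$ we set
\[
 W(I)\coloneqq\{y\in L^2(I,\D(A))\mid\dot y\in L^2(I,H)\},\qquad
 X(I)\coloneqq C(\overline I,V)\cap L^2(I,\D(A)).
\]
The space $X(I)$ is a Banach space with the norm
\[
 \|y\|_I\coloneqq\max\Bigl\{\sup_{t\in I}|y(t)|_V,\ |y|_{L^2(I,\D(A))}\Bigr\}.
\]
A \emph{strong solution} on $I$ is a solution in $W(I)$. It is \emph{global} if it is a strong solution on $(0,T)$ for all $T>0$. We use the convention $0^0=1$.

\section{Preliminaries}\label{S:prelim}

\subsection{The diffusion operator}
Throughout, $H$ is a real separable Hilbert space and $A$ is a positive self-adjoint operator in $H$ with compact inverse. We fix an orthonormal basis with $Ae_i=\alpha_ie_i$, and put $|v|_V\coloneqq|A^{1/2}v|_H$ and $|v|_{\D(A)}\coloneqq|Av|_H$.

We use one textbook fact about linear equations; see~\cite[Ch.~II, Sect.~3]{T}. Let $I=(s,s+\tau)$, $v\in V$, and $g\in L^2(I,H)$. Then the problem $\dot z+Az=g$, $z(s)=v$, has a unique solution $z\in W(I)\subset X(I)$, and $|z|_V^2$ is absolutely continuous with derivative $2(\dot z,Az)_H$. Hence $\frac{\mathrm d}{\mathrm dt}|z|_V^2+|Az|_H^2\le|g|_H^2$, and integration gives
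\begin{equation}\label{lin}
 \|z\|_I\le|v|_V+|g|_{L^2(I,H)}.
\end{equation}

\subsection{Actuators and projections}
A \emph{pair} $(U,E)$ consists of the span $E$ of a finite nonempty set of the $e_i$ and a subspace $U$ with $H=U\oplus E^\perp$. We write $\Pi\coloneqq\Id-P$. Since $\Pi$ has range $E^\perp$, we have $P_E\Pi=0$ and $P_EP=P_E$.

We always split a state as $y=q+Q$, with $q=P_Ey$, and likewise $y_0=q_0+Q_0$. This splitting commutes with $A$ and is orthogonal in $V$. Moreover,
\begin{equation}\label{spec}
 |q|_{\D(A)}^2\le\alpha_E|q|_V^2,\qquad
 |Q|_{\D(A)}^2\ge\alpha_+|Q|_V^2,\qquad
 |\ex^{-tA}Q|_V\le\ex^{-\alpha_+t}|Q|_V.
\end{equation}

\section{Assumptions on the state operators}\label{S:assump}

The maps $t\mapsto A_{\rm rc}(t)v$ and $t\mapsto\NN(t,v)$ are understood to be measurable for each $v\in\D(A)$.

\begin{assumption}\label{A:rc}
For almost every $t>0$, $|A_{\rm rc}(t)|_{\LL(V,H)}\le C_{\rm rc}$.
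\end{assumption}

\begin{assumption}\label{A:N}
For all $t>0$, the map $\NN(t,\cdot)\colon\D(A)\to H$ vanishes at $0$ and satisfies
\[
 |\NN(t,y_1)-\NN(t,y_2)|_H\le C_\NN\sum_{j=1}^n\sum_{k=1}^2
 |y_k|_V^{\zeta_{1j}}|y_k|_{\D(A)}^{\zeta_{2j}}\,|y_1-y_2|_V^{\delta_{1j}}|y_1-y_2|_{\D(A)}^{\delta_{2j}}.
\]
Here $C_\NN$ and the exponents are nonnegative constants, with
\[
 \theta_j\coloneqq1-\zeta_{2j}-\delta_{2j}>0\qquad\text{and}\qquad\delta_{1j}+\delta_{2j}\ge1.
\]
\end{assumption}

Polynomial nonlinearities of this type are discussed in~\cite[Sect.~5]{R}. For rectangular domains, sequences of pairs with bounded $|P|_{\LL(H)}$ and $\alpha_+\to+\infty$ are described in~\cite[Sect.~2.2]{R}.

\section{Stability of the closed-loop system}\label{S:stab}

\subsection{Reduction to a forced equation}
Put $\GG(t,y)\coloneqq\Pi\bigl(A_{\rm rc}(t)y+\NN(t,y)\bigr)$. Since $PAQ=0$, system~\eqref{sys}--\eqref{feed} reads
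\begin{equation}\label{forced}
 \dot y+Ay+\GG(t,y)=f,
\end{equation}
with $f=P(Aq-\FF(q))$. Applying $P_E$ gives
\begin{equation}\label{low}
 \dot q=-\FF(q),\qquad q(0)=q_0.
\end{equation}
Conversely, let $q$ solve~\eqref{low}, define $f$ from $q$, and let $y$ solve~\eqref{forced} with $y(0)=y_0$. Then $P_Ey-q$ solves $\dot z+Az=0$, $z(0)=0$. So $P_Ey=q$, and $y$ solves the closed-loop system. We may therefore solve~\eqref{low} first and treat $f$ as given.

\subsection{Auxiliary short-time result}

\begin{lemma}\label{L:short}
Let Assumptions~\ref{A:rc} and~\ref{A:N} hold, and let $\rho,C_P>0$ and $\eta\in(0,1]$. There is $\tau_*>0$ such that the following holds for every pair with $|P|_{\LL(H)}\le C_P$ and every $I=(s,s+\tau)$ with $s\ge0$ and $0<\tau\le\tau_*$. If $v\in V$ and $f\in L^2(I,H)$ satisfy
\[
 d\coloneqq|v|_V+|f|_{L^2(I,H)}\le\rho,
\]
then~\eqref{forced} has a strong solution on $I$ with $y(s)=v$ and $|\GG(\cdot,y)|_{L^2(I,H)}\le\eta d$.

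Moreover, on any bounded interval, a strong solution of~\eqref{forced} is determined by its initial value.
\end{lemma}

\begin{proof}
Let $\|y_1\|_I,\|y_2\|_I\le\sigma$ and $z\coloneqq y_1-y_2$. In each term of Assumption~\ref{A:N}, bound the $V$-norms by their suprema and use H\"older's inequality with $\zeta_{2j}+\delta_{2j}+\theta_j=1$. The $L^2(I)$-norm of that term is then at most
\[
 \tau^{\theta_j/2}\sigma^{\zeta_{1j}+\zeta_{2j}}\|z\|_I^{\delta_{1j}+\delta_{2j}}
 \le\tau^{\theta_j/2}(2\sigma)^{m_j}\|z\|_I,\qquad
 m_j\coloneqq\zeta_{1j}+\zeta_{2j}+\delta_{1j}+\delta_{2j}-1.
\]
Consequently,
\begin{equation}\label{lip}
 |\GG(\cdot,y_1)-\GG(\cdot,y_2)|_{L^2(I,H)}\le\ell(\sigma,\tau)\|y_1-y_2\|_I,
\end{equation}
where
\[
 \ell(\sigma,\tau)\coloneqq(1+C_P)\Bigl(C_{\rm rc}\tau^{1/2}+2C_\NN\sum_{j=1}^n(2\sigma)^{m_j}\tau^{\theta_j/2}\Bigr)
 \longrightarrow0\quad\text{as }\tau\to0.
\]

Choose $\tau_*$ with $\ell(2\rho,\tau_*)\le\eta/2$. Every $x$ in the closed ball of radius $2d$ in $X(I)$ then satisfies $|\GG(\cdot,x)|_{L^2(I,H)}\le\eta d$, because $\GG(t,0)=0$. Map $x$ to the solution of $\dot y+Ay=f-\GG(\cdot,x)$, $y(s)=v$. By~\eqref{lin} and~\eqref{lip}, this map sends the ball into itself and has Lipschitz constant at most $\frac12$. Its fixed point is the required solution.

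Finally, take two strong solutions on a bounded interval with the same initial value, and let $\sigma$ bound their norms. Divide the interval into pieces $J$ of a length $\tau$ with $\ell(\sigma,\tau)\le\frac12$. On each piece in turn, \eqref{lin} and~\eqref{lip} give $\|z\|_J\le\frac12\|z\|_J$ for their difference $z$. Thus $z=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{sS:proof}
Put $\mu\coloneqq\alpha_1+\lambda$, $\beta\coloneqq\varepsilon/3$, and $Y\coloneqq|y_0|_V$. Take $\tau_*$ from Lemma~\ref{L:short} with
\[
 \rho\coloneqq(1+3\beta)R,\qquad\eta\coloneqq\frac{\beta}{4(1+3\beta)},
\]
and define
\[
 \alpha_*\coloneqq\max\Bigl\{\frac1{\tau_*},\ 4\mu,\ \frac{16\lambda^2C_P^2}{\beta^2\alpha_1}\Bigr\}.
\]
Let $\alpha_+\ge\alpha_*$. We have $q(t)=\ex^{-t(A+\lambda\Id)}q_0$ and $f=-\lambda Pq$. Since $|q|_H\le\alpha_1^{-1/2}|q|_V$, it follows that
\begin{equation}\label{qf}
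 |q(t)|_V\le\ex^{-\mu t}|q_0|_V,\qquad
 |f(t)|_H\le\tfrac\beta4\,\alpha_+^{1/2}\,\ex^{-\mu t}Y.
\end{equation}
Write $w(t)\coloneqq\ex^{\mu t}|Q(t)|_V$. By orthogonality and the triangle inequality in $\mathbb R^2$, for every $c\ge0$,
\begin{equation}\label{wy}
 w(t)\le|Q_0|_V+cY\quad\Longrightarrow\quad|y(t)|_V\le(1+c)\ex^{-\mu t}Y.
\end{equation}

We advance in steps of length $\tau\coloneqq1/\alpha_+\le\tau_*$. We claim that, for $k=0,1,2,\dots$, the solution exists up to time $s=k\tau$ and
\begin{equation}\label{ind}
 w(s)\le|Q_0|_V+2\beta Y.
\end{equation}
This is clear for $k=0$. Assume it for some $k$, and let $I=(s,s+\tau)$. By~\eqref{qf} and~\eqref{wy},
\[
 |f|_{L^2(I,H)}\le\tfrac\beta4\ex^{-\mu s}Y,\qquad
 |y(s)|_V+|f|_{L^2(I,H)}\le(1+3\beta)\ex^{-\mu s}Y\le\rho.
\]
So Lemma~\ref{L:short} extends the solution over $I$, with $|\GG(\cdot,y)|_{L^2(I,H)}\le\frac\beta4\ex^{-\mu s}Y$. By~\eqref{lin},
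\[
 |y(t)-\ex^{-(t-s)A}y(s)|_V\le|f-\GG(\cdot,y)|_{L^2(I,H)}\le\tfrac\beta2\ex^{-\mu s}Y,\qquad t\in\overline I.
\]
Project orthogonally onto $E^\perp$, use~\eqref{spec}, and multiply by $\ex^{\mu t}\le2\ex^{\mu s}$. This gives
\begin{equation}\label{step}
 w(t)\le\ex^{-(\alpha_+-\mu)(t-s)}w(s)+\beta Y,\qquad t\in\overline I.
\end{equation}
At $t=s+\tau$ the exponential factor is at most $\ex^{-3/4}<\frac12$. Hence~\eqref{ind} holds at $s+\tau$, and the claim follows.

The solution is thus global, and it is unique by Lemma~\ref{L:short}. By~\eqref{ind} and~\eqref{step}, $w(t)\le|Q_0|_V+3\beta Y$ for all $t\ge0$. Now~\eqref{wy}, with $c=3\beta=\varepsilon$, is the asserted estimate.\qed

\subsection{Remarks on the transient bound and on the choice of $\FF$}
In~\cite[Sect.~4.7]{R} it is asked whether the transient bound and the transient time can be made small. In Theorem~\ref{T:main} they are $1+\varepsilon$ and $\log(1+\varepsilon)/(\alpha_1+\lambda)$, so they can be brought arbitrarily close to $1$ and $0$.

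The choice $\FF=\lambda\Id$ is left undecided for general nonlinearities in~\cite[Sect.~1.1]{R}. The same induction covers it when the eigenvalue ratio is bounded.

\begin{corollary}
Let $\Lambda>0$. For pairs that also satisfy $\alpha_E\le\Lambda\alpha_+$, Theorem~\ref{T:main} holds with $\FF=\lambda\Id$, with $\alpha_*$ depending also on $\Lambda$, and with the estimate
\[
 |y(t)|_V\le\bigl(1+\varepsilon+12C_P\Lambda^{1/2}\bigr)\ex^{-\lambda t}|y_0|_V.
\]
\end{corollary}

\begin{proof}
Now $q(t)=\ex^{-\lambda t}q_0$ and $|f|_H\le C_P\bigl((\Lambda\alpha_+)^{1/2}+\lambda\alpha_1^{-1/2}\bigr)|q|_V$. So, for large $\alpha_+$, \eqref{qf} holds with $\mu=\lambda$ and $\beta=\frac\varepsilon3+4C_P\Lambda^{1/2}$. The induction in Section~\ref{sS:proof} is valid for every $\beta>0$, and uses only~\eqref{qf} and $\alpha_+\ge\max\{1/\tau_*,4\mu\}$.
\end{proof}

\section{The explicit criterion for a single pair}\label{S:pair}

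We now fix one pair $(U,E)$ and a continuous $\FF\colon E\to E$. Only the following part of~\cite[Assum.~3.6]{R} is needed.

\begin{assumption}\label{A:F}
There are $C_0\ge0$, $C_1\ge1$, $\xi\ge1$, and $\lambda>0$ such that $|\FF(v)|_H\le C_0|v|_{\D(A)}^\xi$ for all $v\in E$, and every solution of~\eqref{low} satisfies $|q(t)|_V\le C_1\ex^{-\lambda t}|q_0|_V$.
\end{assumption}

By Peano's theorem and this bound, \eqref{low} has a solution for each $q_0$, and every solution extends to $[0,+\infty)$. Set
\[
 \theta\coloneqq\min_j\theta_j,\qquad
 \mathfrak p\coloneqq\max_j\frac{\zeta_{1j}+\delta_{1j}}{\theta_j}-1\ge0,\qquad
 \kappa\coloneqq\max_j\frac{\zeta_{2j}}{1-\delta_{2j}}.
\]
The criterion involves the constant in the following form of~\cite[Prop.~3.5]{R}, which we prove in the Appendix.

\begin{proposition}\label{P:young}
Under Assumption~\ref{A:N} there is $\overline C$, depending only on the constants there and on $|\Pi|_{\LL(H)}$, such that for all $\gamma\in(0,2)$, $t>0$, and $q,Q\in\D(A)$,
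\begin{multline}\label{young}
 2\bigl(\Pi(\NN(t,q+Q)-\NN(t,q)),AQ\bigr)_H\le\gamma|Q|_{\D(A)}^2\\
 +\overline C\gamma^{-2/\theta}\bigl(1+|q|_V^{2\mathfrak p+2}\bigr)\bigl(1+|q|_{\D(A)}^{2\kappa}\bigr)\bigl(1+|Q|_V^{2\mathfrak p}\bigr)|Q|_V^2.
\end{multline}
\end{proposition}

Let $\overline C$ be any constant for which~\eqref{young} holds. Fix $y_0\in V$ and a solution $q$ of~\eqref{low}. Fix also $\mathfrak r>1$, $\overline\varepsilon>0$, and $\gamma_1,\gamma_2,\gamma_3>0$ with $\mathfrak a_0\coloneqq2-\gamma_1-\gamma_2-\gamma_3>0$. Following~\cite{R}, and writing $\mathfrak r'=\mathfrak r/(\mathfrak r-1)$, define
\begin{align*}
 \mathfrak a_1&\coloneqq\gamma_1^{-1}|\Pi|_{\LL(H)}^2C_{\rm rc}^2,\\
 \mathfrak b&\coloneqq\overline C\gamma_3^{-2/\theta}\sup_{t\ge0}\bigl(1+|q(t)|_V^{2\mathfrak p+2}\bigr)\bigl(1+|q(t)|_{\D(A)}^{2\kappa}\bigr),\\
 \mathfrak h&\coloneqq\gamma_2^{-1}\bigl|\Pi(Aq-\FF(q))+\GG(\cdot,q)\bigr|_H^2,\\
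 B&\coloneqq|Q_0|_V^2+(\mathfrak r'\overline\varepsilon)^{-1/\mathfrak r'}|\mathfrak h|_{L^{\mathfrak r}(0,+\infty)},\\
 \varphi(x)&\coloneqq\mathfrak a_0\alpha_+-\mathfrak a_1-\mathfrak b(1+x^{\mathfrak p}),\qquad x\ge0.
\end{align*}
By the assumptions and the first inequality in~\eqref{spec}, the norms of $Aq$, $\FF(q)$, and $\GG(t,q)$ are bounded by sums of multiples of powers of $|q|_V$, with exponents at least~$1$. Thus
\begin{equation}\label{hdecay}
 \mathfrak h(t)\le C_{\mathfrak h}\ex^{-2\lambda t}|q_0|_V^2,
\end{equation}
where $C_{\mathfrak h}$ depends only on $\alpha_E$, $|\Pi|_{\LL(H)}$, $\gamma_2$, a bound for $|q_0|_V$, and the constants in the assumptions. In particular, $B$ is finite.

\begin{theorem}\label{T:pair}
Let Assumptions~\ref{A:rc}, \ref{A:N}, and~\ref{A:F} hold, and suppose that $\varphi(B)>\overline\varepsilon$. Then~\eqref{sys}--\eqref{feed} has exactly one global strong solution with $P_Ey=q$. For every $\mu\in(0,2\lambda]$ with $\mu<\varphi(B)$, it satisfies
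\[
 |y(t)|_V^2\le\Bigl(C_1^2+\frac{C_{\mathfrak h}}{\varphi(B)-\mu}\Bigr)\ex^{-\mu t}|y_0|_V^2\qquad\text{for all }t\ge0.
\]
\end{theorem}

Our $\mathfrak b$ is the product $\mathfrak a_2\mathfrak q$ of~\cite{R}, corrected as in Remark~\ref{R:exp}. Condition~(3.7) there says that $\widetilde\varepsilon\coloneqq\varphi(B)-\mathfrak p\mathfrak bB^{\mathfrak p}>\overline\varepsilon$ for some choice of the parameters. The conclusion of~\cite[Thm.~4.1]{R} is decay for $\mu<\min\{\widetilde\varepsilon,2\lambda\}$. Since $\widetilde\varepsilon\le\varphi(B)$, that theorem is contained in Theorem~\ref{T:pair}.

\begin{proof}
Let $y$ be the maximal solution of~\eqref{forced} provided by Lemma~\ref{L:short}, defined on $[0,T)$. Subtracting~\eqref{low} gives
\[
 \dot Q+AQ+\Pi A_{\rm rc}Q+\Pi\bigl(\NN(t,q+Q)-\NN(t,q)\bigr)=-\Pi(Aq-\FF(q))-\GG(t,q).
\]
As in~\cite{R}, test with $2AQ$. Use $2ab\le\gamma a^2+\gamma^{-1}b^2$, with $\gamma_1$ for the term $\Pi A_{\rm rc}Q$ and with $\gamma_2$ for the right-hand side. Use~\eqref{young} with $\gamma_3$ for the nonlinear term. By~\eqref{spec}, the function $x\coloneqq|Q|_V^2$ satisfies
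\begin{equation}\label{energy}
 \dot x\le-\varphi(x)x+\mathfrak h.
\end{equation}

The function $\varphi$ is continuous and nonincreasing, so $\varphi(x(0))\ge\varphi(B)>\overline\varepsilon$. If $\varphi(x)\ge\overline\varepsilon$ on $[0,t]$, then~\eqref{energy} and H\"older's inequality give
\[
 x(t)\le x(0)+\int_0^t\ex^{-\overline\varepsilon(t-s)}\mathfrak h(s)\,\mathrm ds\le B,
\]
and therefore $\varphi(x(t))>\overline\varepsilon$. Hence there is no first time at which $\varphi(x)=\overline\varepsilon$, and $x\le B$ on $[0,T)$.

Both $|y|_V$ and $|f|_H$ are now bounded. So Lemma~\ref{L:short} extends $y$ from any time $s<T$ by a fixed length, which forces $T=+\infty$. Finally, $\dot x\le-\varphi(B)x+C_{\mathfrak h}\ex^{-\mu t}|q_0|_V^2$ by~\eqref{hdecay} and~\eqref{energy}. Integration yields
\[
 x(t)\le\ex^{-\mu t}\Bigl(|Q_0|_V^2+\frac{C_{\mathfrak h}}{\varphi(B)-\mu}|q_0|_V^2\Bigr),
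\]
and it remains to add $|q(t)|_V^2\le C_1^2\ex^{-\mu t}|q_0|_V^2$.
\end{proof}

\begin{remark}\label{R:exp}
In~\cite[Prop.~3.5]{R}, and in the definition of $\mathfrak q$ there, the power of $|q|_{\D(A)}$ is printed as $\kappa$. The last display of~\cite[Sect.~A.1]{R} gives $2\kappa$, and the estimates in~\cite[Sect.~4.5]{R} agree with $2\kappa$. With the power $\kappa$, Theorem~\ref{T:pair} would be false.

To see this, take $\alpha_i=i$, $A_{\rm rc}=0$, and $\NN(y)=-|A^{3/4}y|_HA^{1/2}y$. Since $|A^{3/4}y|_H^2\le|y|_V|y|_{\D(A)}$, Assumption~\ref{A:N} holds with $(\zeta_{1j},\zeta_{2j},\delta_{1j},\delta_{2j})$ equal to $(\frac12,\frac12,1,0)$ and $(1,0,\frac12,\frac12)$. Thus $\kappa=\frac12$. Let
\[
 U=E=\operatorname{span}\{e_1,\dots,e_{k-1},e_{k^3}\},\qquad\FF=\Id,\qquad
 y_0=k^{-3/2}e_{k^3}+k^{-1/2}e_k.
\]
Then $\alpha_+=k$, $\mathfrak h=0$, and $B=1$. The power $\kappa$ would give $\mathfrak b=O(k^{3/4})$, so the criterion would hold for large $k$. However, $Q=a(t)k^{-1/2}e_k$, where
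\[
 \dot a=\bigl((k^{5/2}\ex^{-2t}+k^{3/2}a^2)^{1/2}-k\bigr)a,\qquad a(0)=1.
\]
For large $k$ we have $\dot a\ge a^2$ while $t\le1$, so the solution blows up.
\end{remark}

\appendix
\section{Proof of Proposition~\ref{P:young}}

We have $|q+Q|_{\D(A)}^{\zeta_{2j}}\le|q|_{\D(A)}^{\zeta_{2j}}+|Q|_{\D(A)}^{\zeta_{2j}}$, because $\zeta_{2j}<1$. By Assumption~\ref{A:N}, the left-hand side of~\eqref{young} is therefore at most the sum of $2n$ terms $c\,|Q|_{\D(A)}^{2-\vartheta}$. For each $j$ there is one term with $\vartheta=\theta_j$ and one with $\vartheta=1-\delta_{2j}$, and
\[
 c=4|\Pi|_{\LL(H)}C_\NN\bigl(|q|_V+|Q|_V\bigr)^{\zeta_{1j}}|Q|_V^{\delta_{1j}}|q|_{\D(A)}^{\vartheta-\theta_j}.
\]
Let $\nu\coloneqq\gamma/(2n)<1$. Distinguishing whether $c\le\nu|Q|_{\D(A)}^\vartheta$ or not, we find
\[
 c\,|Q|_{\D(A)}^{2-\vartheta}\le\nu|Q|_{\D(A)}^2+\nu(c/\nu)^{2/\vartheta}
 \le\nu|Q|_{\D(A)}^2+\nu^{-2/\theta}c^{2/\vartheta}.
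\]
For both values of $\vartheta$ we have $\delta_{1j}\ge\vartheta$, $\zeta_{1j}+\delta_{1j}\le(\mathfrak p+1)\vartheta$, and $0\le\vartheta-\theta_j\le\kappa\vartheta$. Hence
\[
 c^{2/\vartheta}\le C\bigl(1+|q|_V+|Q|_V\bigr)^{2\mathfrak p}\bigl(1+|q|_{\D(A)}^{2\kappa}\bigr)|Q|_V^2.
\]
Also $(1+|q|_V+|Q|_V)^{2\mathfrak p}\le C'(1+|q|_V^{2\mathfrak p+2})(1+|Q|_V^{2\mathfrak p})$. Here $C$ and $C'$ depend only on $|\Pi|_{\LL(H)}$, $C_\NN$, and the exponents. Summing the $2n$ terms gives~\eqref{young}.\qed

\end{document}
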